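# The Best Contraction Rate of Bayesian Empirical Likelihood over All Priors, for a Sparse Mean with Three Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian empirical likelihood with a shrinkage prior has been proposed for variable selection. Its stated contraction rate is slightly slower than $\sqrt{p/n}$ and takes no advantage of sparsity. We determine how far a better prior can improve this rate.

Consider a mean vector with a fixed number of non-zero entries in dimension $p=n^a$, where $0<a<1$ and $a\ne1/3$. Assume that the covariance eigenvalues are bounded above and below, that the coordinates have uniformly bounded third moments, and that the sample covariance is non-singular with high probability. Up to logarithmic factors, the best worst-case Euclidean rate over all priors that do not depend on the data is

- $n^{-1/2}$ for $a<1/3$,
- $(p/n)^{5/8}$ for $1/3<a\le7/15$,
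- $n^{1/9}(p/n)^{5/6}$ for $7/15\le a\le2/3$,
- $(p/n)^{1/2}$ for $a\ge2/3$.

Thus the rate jumps at $p=n^{1/3}$, and sparsity gives no polynomial gain beyond $p=n^{2/3}$. The lower bound holds even when the position of the only possibly non-zero entry is known. It extends to $k$ moments for every $k>2$, and we match it for $2<k\le3$. For linear regression with $1/3<a<1$, we construct a design with bounded third moments for which every prior is inconsistent.

## 1 Introduction

Empirical likelihood (EL) was introduced by Owen (1988, 1990) as a likelihood that requires only moment conditions. Its behavior when the dimension $p$ grows with the sample size $n$ was studied by Hjort et al. (2009) and Chen et al. (2009). Shen and Xu (2026) recently obtained a normal limit for the EL ratio up to $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian data. Tsao (2004) bounded the coverage of EL regions through the probability that the convex hull of the data contains the mean. For sparse parameters, Tang and Leng (2010) proved an oracle property for penalized EL under structural assumptions on the data.

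Bayesian empirical likelihood (BEL) combines EL with a prior (Lazar, 2003; see also Schennach, 2005, and Chib et al., 2018). Sparsity priors were used with it by Xi et al. (2016) and Bedoui and Lazar (2020). Tang and Yang (2021) treated sparse high-dimensional problems with a modified, penalized likelihood. Chang et al. (2024) allowed many moment conditions for a parameter of fixed dimension.

The closest work is Cheng and Zhao (2022). They assume bounded covariance eigenvalues and $k\ge3$ moments for each coordinate. For a class of priors that includes the Laplace prior, they state posterior contraction at rate $(p/n)^{1/2-\delta}$, with $p$ growing more slowly than $n^{1/2}$. They then select variables by thresholding posterior draws at that rate.

This rate is far from what sparsity allows. With $s$ non-zero entries, thresholding the coordinatewise median-of-means estimator gives error $O_P(\sqrt{s\log n/n})$ for $p\le n$ under two moments (see Lugosi and Mendelson, 2019). With a Gaussian likelihood, spike-and-slab priors attain the sparse rate (Castillo and van der Vaart, 2012), while the Laplace prior does not (Castillo et al., 2015). One might therefore expect a better prior to close the gap for BEL.

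In this paper, we show that no prior closes the gap once $p$ exceeds $n^{1-2/k}$ by more than a logarithmic factor. For $2<k\le3$ we find the best rate that remains, up to logarithms. The obstruction is a trade-off: shrinking the zero coordinates forces an error in the non-zero one. It occurs although the true mean lies inside the convex hull of the data.

Hoffmann et al. (2015) gave lower bounds on posterior concentration for arbitrary priors in likelihood-based models. Ours has a different origin, since the sparse rate is attainable here by other methods. The use of atoms too rare to be observed is familiar from heavy-tailed mean estimation (Catoni, 2012). The other tools that we borrow are credited where they are used.

Section 2 defines the posteriors and the priors. Section 3 states the results, first for the mean vector and then for the linear model. Section 4 discusses their scope. All proofs are in the Supplementary Material that follows it.

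## 2 BEL for sparse parameters

### 2.1 BEL for the mean vector

Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d. with mean $\mu_0$ and covariance matrix $\Sigma$. Let $S$ be the sample covariance matrix with divisor $n$. The EL ratio is $R(\mu)=e^{-\ell(\mu)}$, where
$$
\ell(\mu)=\min\Big\{-\sum_i\log u_i:\ u_i>0,\ \sum_iu_i=n,\ \sum_iu_ix_i=n\mu\Big\},
$$
and $\ell(\mu)=\infty$ if no such weights exist.

A *prior* is any Borel measure $\Pi$ on $\mathbb R^p$ that is finite on bounded sets and does not depend on the data. It may depend on $n$ and $p$, have atoms, or be improper. The posterior is
$$
\Pi(B\mid X)=\int_BR\,d\Pi\Big/\int R\,d\Pi,\qquad 0/0=0 .
$$

### 2.2 BEL for linear models

For the model $y_i=x_i^T\beta_0+\epsilon_i$, the ratio $R(\beta)$ is defined in the same way, with the last constraint replaced by $\sum_iu_ix_i(y_i-x_i^T\beta)=0$.

### 2.3 A continuous spike-and-slab prior

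The upper bounds use the following prior $\Pi_{\eta,\gamma}$. Choose a set $J$ of $s$ coordinates uniformly at random. For $j\in J$, draw $\theta_j$ independently from the Laplace density $(\gamma/2)e^{-\gamma|\theta_j|}$, and put $\theta_j=0$ otherwise. Finally, let
$$
\mu=\theta+\xi,\qquad \xi\sim\mathcal N\{0,(\eta/n)I\}.
$$
This is a continuous spike-and-slab prior in the sense of George and McCulloch (1993).

## 3 Limits of posterior contraction

Throughout, $k>2$, $s\ge1$ and $\varepsilon>0$ are fixed, and $s\le p\le n^{1-\varepsilon}$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

### 3.1 The best rate for the mean vector

Let $\mathcal P_n$ be the class of distributions that satisfy the following conditions, with fixed constants $L,U,K$.

**Condition 1** The eigenvalues of $\Sigma$ lie in $[L,U]$.

**Condition 2** $\mathbb E|x_{ij}-\mu_{0,j}|^k\le K$ for every $j$.

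**Condition 3** The vector $\mu_0$ has at most $s$ non-zero entries, and $S$ is singular with probability at most $1/n$.

The first two are the conditions of Cheng and Zhao (2022), with the moment bound made uniform. The requirement on $S$ ensures that the posterior exists when the prior has a positive density. Define
$$
m=\Big\lfloor n\Big(\frac{p}{n\log n}\Big)^{k/2}\Big\rfloor,\qquad H=\Big(\frac n{\log n}\Big)^{1/k},\qquad \psi(t)=n\min(t^2,t/H).
$$
Write $\mu_{-1}$ for $\mu$ without its first coordinate.

**Theorem 3.1** (Trade-off for every prior) *Suppose that $p/(n^{1-2/k}\log n)\to\infty$, that $L\le1/10$ and $U\ge8$, and that $K$ exceeds a constant depending only on $k$. Let $t=t_n$ and $\rho=\rho_n$ be positive sequences with*
$$
t\to0,\qquad \rho^2=o(p/n),\qquad \rho^2\psi(t)=o(mp/n). \tag{1}
$$
*For every sequence of priors and all large $n$, there is a distribution in $\mathcal P_n$ with $\mu_{0,j}=0$ for all $j\ge2$ such that, with probability at least $1/2-o(1)$, we have $R(\mu_0)>0$ and*
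$$
\Pi\big(|\mu_1-\mu_{0,1}|\le t,\ \|\mu_{-1}\|\le\rho\mid X\big)\le e^{-m}.
$$

Informally, the proof uses $m$ directions whose variance comes from events of probability $1/n$. In many of these directions the event is not observed, so the data lie close to a hyperplane that misses $\mu_0$. A small tilt makes these hyperplanes pass through a different sparse vector. A prior that shrinks $\mu_{-1}$ strongly then prefers that vector. The EL charges only about $\psi(t)$ for moving $\mu_1$ by $t$, and this price becomes linear in $t$ when a single outlier can do the moving.

Taking $t=\rho$ leads to the rate
$$
\rho_n^*=\min\Big[\Big(\frac pn\Big)^{1/2},\ \max\Big\{\Big(\frac pn\Big)^{(k+2)/8},\ n^{1/(3k)}\Big(\frac pn\Big)^{(k+2)/6}\Big\}\Big].
$$

**Corollary 3.2** (Lower bound) *Assume the conditions of Theorem 3.1 on $p,L,U,K$. Its conclusion holds for the ball $\{\|\mu-\mu_0\|\le\rho_n^*/(\log n)^k\}$. If $p\ge n^{1-2/\{k(k-1)\}+\varepsilon}$, it holds for every ball around $\mu_0$ of radius $o(\sqrt{p/n})$.*

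The next theorem shows that this bound is attained when $k\le3$.

**Theorem 3.3** (Matching upper bound) *Let $2<k\le3$. There are a constant $c_k$ and priors depending only on $n,p,k,s$ such that, with probability tending to one uniformly over $\mathcal P_n$,*
$$
\int\|\mu-\mu_0\|\,\Pi(d\mu\mid X)\le(\log n)^{c_k}\times
\begin{cases}
n^{-1/2},& p\le n^{1-2/k}/(\log n)^{c_k},\\
\rho_n^*,& p\ge n^{1-2/k}.
\end{cases}
$$
*The prior is flat when $p\ge n^{1-2/k}$ and $\rho_n^*=\sqrt{p/n}$. Otherwise it has the form $\Pi_{\eta,\gamma}$.*

No procedure improves on $n^{-1/2}$, even in the normal location model. Hence, for $k=3$ and $p=\lfloor n^a\rfloor$, the best rate over all priors is $n^{-b(a)}$ up to logarithms, with $b(a)$ as follows.

| Range of $a$ | Best rate | $b(a)$ |
|---|---|---|
| $0<a<1/3$ | $n^{-1/2}$ | $1/2$ |
| $1/3<a\le7/15$ | $(p/n)^{5/8}$ | $5(1-a)/8$ |
| $7/15\le a\le2/3$ | $n^{1/9}(p/n)^{5/6}$ | $5(1-a)/6-1/9$ |
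| $2/3\le a<1$ | $(p/n)^{1/2}$ | $(1-a)/2$ |

The exponent jumps from $1/2$ to $5/12$ at $a=1/3$. For $k=3$, the results of Cheng and Zhao (2022) concern $a<5/11$. In the upper part of that range, the exponent $1/2-\delta$ of $p/n$ in their rate can be raised to $5/8$ by changing the prior, and no further.

### 3.2 Inconsistency for $\beta$ in the linear regression model

In regression, unobserved rare events are more damaging.

**Theorem 3.4** (Inconsistency for every prior) *Suppose that $p/n^{1-2/k}\to\infty$. There are mean-zero design distributions, with covariance eigenvalues tending to $1/2$ and uniformly bounded $k$th moments of the coordinates, that have the following property. Let $\beta_0$ be arbitrary and let the errors be standard normal and independent of the design. Then, with probability tending to one, $\{\beta:R(\beta)>0\}$ is a non-empty open set disjoint from $\{\|\beta-\beta_0\|\le1\}$. In particular, no prior gives a consistent posterior.*

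The choice $k=3$, $p=\lfloor n^{2/5}\rfloor$ meets the growth condition of Cheng and Zhao (2022) for $\delta<1/12$. Theorems 3.4 and 3.6 in the arXiv version of that paper therefore need a further assumption on the design.

## 4 Discussion

Under coordinatewise moment conditions, the gap between BEL and the sparse minimax rate is caused by the likelihood, and no choice of prior removes it. Theorem 3.1 also shows that exact sparsity is harmful in its range of dimensions. By taking $\rho$ very small, we see that the posterior cannot set the zero coordinates to zero and also estimate the remaining one at any uniform rate.

The results have several limits.

- The matching upper bound requires $k\le3$, and its prior uses $k$ and $s$. We do not claim that $\rho_n^*$ is attained for $k>3$.
- A logarithmic window of dimensions around $n^{1-2/k}$ is left open.
- The lower bounds are worst-case statements and use dependent coordinates. They do not cover independent coordinates or sub-Gaussian data.
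- Corollary 3.2 limits selection guarantees that are derived from Euclidean contraction. It does not exclude a better analysis of thresholding in the maximum norm.

## SUPPLEMENTARY MATERIAL

Auxiliary notation is local to each section. The letters $c,C$ denote positive constants that may depend on $k,s,L,U,K$, and $n$ is assumed large. We write $P_F$ for the orthogonal projection onto a subspace $F$.

We use Bernstein's inequality and three further published results.

**(K)** There is an absolute constant $c_0>0$ with the following property (Kashin, 1977; Szarek, 1978). A uniformly random subspace $F\subset\mathbb R^d$ of dimension at most $d/2$ satisfies $\|h\|_1\ge c_0\sqrt d\,\|h\|$ for all $h\in F$, with probability tending to one as $d\to\infty$.

**(M)** For the standard Gaussian measure $\nu$ and a Borel set $B$, we have $\int e^{\operatorname{dist}(x,B)^2/4}\,d\nu\le1/\nu(B)$ (Maurey, 1991).

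**(T)** Let $A_i$ be independent centered symmetric $p\times p$ matrices with $\|A_i\|\le b$ and $\|\sum_i\mathbb EA_i^2\|\le v$. Then $\Pr(\|\sum_iA_i\|\ge t)\le2p\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2012).

### S1 Proof of Theorem 3.1 and Corollary 3.2

We have $m\to\infty$, and $m/p$ tends to zero polynomially fast. By (1), we can choose $\tau>0$ with
$$
\max(n\rho^2/p,\ m/n)=o(\tau^2),\qquad \tau^2=o\big(\min\{1,m/\psi(t)\}\big).
$$
Put $\Delta=m/\tau^2$, so that $m=o(\Delta)$ and $\psi(t)=o(\Delta)$. Note that $\psi(\omega t)\le\omega^2\psi(t)$ for $\omega\ge1$, and that $\psi(\sqrt{m/n})\le m$. Hence we can choose $D\to0$ with
$$
t=o(D),\qquad D\ge\sqrt{m/n},\qquad \psi(D)=o(\Delta).
$$

**Step 1: two distributions.** Let $d=p-1$. Let $b_1,\dots,b_d$ be the real Fourier basis of $\mathbb R^d$, whose entries are at most $\sqrt{2/d}$ in absolute value.

A *base observation* consists of $Y\in\mathbb R$, $G\in\mathbb R^d$ and indicators $I_1,\dots,I_m$. Exactly one of the following occurs, and all components not mentioned are zero.

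- $G=\pm\sqrt d\,b_j$, with probability $1/(4d)$ for each sign and each $j$.
- $Y=\pm H$, with probability $(\log n)/n$ for each sign.
- $I_l=1$, with probability $1/n$ for each $l\le m$. We call $l$ the *label*.
- $Y=\pm1$, with the remaining probability divided equally.

Independently of the base sample, let $v_1,\dots,v_m$ be a uniformly random orthonormal frame in $\mathbb R^d$, and let $F$ be its span. For $\sigma\in\{0,1\}$, define
$$
x=\Big(\sigma D+Y,\ \ G-(1-\tau)P_FG+n^{-1/2}\sum_{l}\big\{1+(2\sigma-1)Y/D-nI_l\big\}v_l\Big). \tag{2}
$$
Given the frame, $x$ has mean $(\sigma D,0)$.

Call the frame *good* if (K) holds for $F$ in the coordinates of the basis $(b_j)$, and if
$$
\max_{l,j}|v_{lj}|\le3\sqrt{(\log n)/d},\qquad \max_j\sqrt d\,\|P_Fb_j\|_\infty\le2 .
$$
The frame is good with probability tending to one. The first bound follows from the spherical tail inequality and a union bound. For the second, let $e$ be a coordinate vector and write $P_Fe=\alpha e+w$, with $0\le\alpha\le1$ and $w\perp e$. The direction of $w$ is uniform in $e^\perp$, and the first bound gives $\|w\|^2\le9m(\log n)/d$. Hence $\sqrt d\,|b_j^Tw|\le C\sqrt{m/d}\,\log n=o(1)$ for all $e$ and $j$, with probability tending to one.

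For a good frame, the law of $x$ belongs to $\mathcal P_n$, as we now check.

*Condition 1.* The variables $Y$, $G$ and $(I_l)$ are uncorrelated. Without the term $Y/D$, the covariance of $x$ has eigenvalues in $[0.4,2]$. Including that term applies a shear of size $\sqrt{m/n}/D\le1$. This shear and its inverse have norm at most $2$, so the eigenvalues lie in $[1/10,8]$.

*Condition 2.* We have $\mathbb E|Y|^k\le3$. The coordinates of $G$, $P_FG$ and $n^{-1/2}\sum_l v_l$ are bounded, and
$$
\mathbb E\Big|\sqrt n\sum_lI_lv_{lj}\Big|^k\le mn^{k/2-1}\{9(\log n)/d\}^{k/2}\le18^{k/2}.
$$

*Condition 3.* On unlabelled observations, (2) is an invertible affine function of $(Y,G)$. So $S$ is non-singular as soon as all the values $G=\pm\sqrt d\,b_j$ and $Y=\pm1$ occur. This fails with probability less than $1/n$.

**Step 2: the EL of the $G_i$.** Let $N_l$ be the number of observations with label $l$, and let $N=\sum_lN_l$. By the Chernoff and Chebyshev inequalities, the following hold with probability tending to one.

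- Each value $\pm\sqrt d\,b_j$ occurs between $n/(8d)$ and $n/(2d)$ times.
- Each value $Y=\pm1$ occurs at least $n/5$ times, and both values $Y=\pm H$ occur.
- At least $m/4$ labels do not occur, and $\|\bar G\|^2\le1/8$.

We work on this event, with a good frame. We also have $N\le\sum_lN_l^2=O_P(m)$, $n\bar Y^2=O_P(1)$ and $n\|\bar G\|^2=O_P(d)$.

Let $f(z)$ be the function $\ell$ computed from $G_1,\dots,G_n$. It depends on neither $\sigma$ nor the frame. It is smooth and convex on the set $\{\sum_j|b_j^Tz|<\sqrt d\}$, which contains the open unit ball.

**Lemma S1** *(a) If $\|z\|\le1/2$, then $\|\nabla^2f(z)\|\le Cn$, and the optimal weights of the observations with $G_i=0$ have a common value $u_0\in[1/2,3/2]$.*

*(b) For every $z$ in the domain of $f$ and every $h\in F$, we have $h^T\nabla^2f(z)h\ge cn\|h\|^2$.*

**Proof.** The optimal weights are $u_i=1/(\kappa+\lambda^TG_i)$, where $\lambda$ is the Lagrange multiplier and $\kappa=1-\lambda^Tz$. Differentiating the constrained minimum twice gives
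$$
h^T\nabla^2f(z)h=\min\Big\{\sum_i\dot u_i^2/u_i^2:\ \sum_i\dot u_i=0,\ \sum_i\dot u_iG_i=nh\Big\}. \tag{3}
$$

(a) The weights at both $\pm\sqrt d\,b_j$ are positive, so $\sqrt d\,|\lambda^Tb_j|<\kappa$ for all $j$. Thus $\|\lambda\|<\kappa$, and $u_0=1/\kappa=1+\lambda^Tz/\kappa$ lies in $[1/2,3/2]$. Also $u_i\ge1/(2\kappa)\ge1/4$ for all $i$. The sample covariance $S_G$ of the $G_i$ satisfies $S_G\succeq I/8$. Taking $\dot u_i=h^TS_G^{-1}(G_i-\bar G)$ in (3) gives the bound on the Hessian.

(b) Let $\bar u_j$ be the larger of the two weights at $\pm\sqrt d\,b_j$. At most $n/d$ observations take these two values. Applying the Cauchy–Schwarz inequality to each such group shows that (3) is at least $n\sum_j(b_j^Th)^2/\bar u_j^2$.

Since $\sum_iu_i=n$, we have $\sum_j\bar u_j\le8d$. So at most $c_0^2d/4$ indices have $\bar u_j>32/c_0^2$. They contribute at most $c_0\sqrt d\,\|h\|/2$ to $\sum_j|b_j^Th|$. By (K), the other indices contribute at least $c_0\sqrt d\,\|h\|/2$, so the sum of $(b_j^Th)^2$ over them is at least $c_0^2\|h\|^2/4$. $\square$

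For $\|z\|\le\rho$, define
$$
\Xi(z)=\frac{n\|P_Fz\|^2}{\tau^2}+\frac{\|P_F\{\nabla f(z)-\nabla f(0)\}\|^2}{n}.
$$
Since $\nabla f(\bar G)=0$, Lemma S1(a) gives $\|\nabla f(0)\|^2=O_P(nd)$. The frame is independent of $f$, so $\|P_F\nabla f(0)\|^2/n=O_P(m)$. Therefore, uniformly in $\|z\|\le\rho$,
$$
\|P_F\nabla f(z)\|^2/n\le2\,\Xi(z)+O_P(m). \tag{4}
$$

**Step 3: the likelihood near the two candidates.** Let
$$
B_\sigma=\{(\mu_1,z):|\mu_1-\sigma D|\le t,\ \|z\|\le\rho\},
$$
and let $\ell_\sigma$ be $\ell$ computed from the data (2). For $\mu=(\mu_1,z)$, put $y=\mu_1-\sigma D$ and $a=1+(2\sigma-1)y/D$. Then $a=1+o(1)$ on $B_\sigma$, and $a=o(1)$ on $B_{1-\sigma}$.

Given positive weights, let $T_l$ be the total weight on label $l$. By (2), the weights are feasible for $\mu$ exactly when
$$
\sum_iu_i=n,\qquad \sum_iu_iY_i=ny,\qquad \sum_iu_iG_i=n(z+h),
$$
where $h\in F$ is given by
$$
\tau h=(1-\tau)P_Fz-n^{-1/2}\sum_l(a-T_l)v_l. \tag{5}
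$$

*Near the truth.* Let $\mu\in B_\sigma$. We have $T_l=0$ for at least $m/4$ labels. Projecting (5) onto the corresponding $v_l$ gives
$$
n\tau^2\|h\|^2\ge m/10-n\|P_Fz\|^2.
$$
By Lemma S1(b), all feasible weights satisfy
$$
-\sum_i\log u_i\ge f(z+h)\ge f(z)-C\|P_F\nabla f(z)\|^2/n+cn\|h\|^2 .
$$
Together with (4), this gives, uniformly on $B_\sigma$,
$$
\ell_\sigma(\mu)\ge f(z)+c\Delta-C\,\Xi(z)-o_P(\Delta). \tag{6}
$$

*Near the other candidate.* Let $\mu\in B_{1-\sigma}$. We construct feasible weights in which every labelled observation has weight $\tau$. Define $h$ by (5) with $T_l=\tau N_l$. Then
$$
n\|h\|^2\le3\Big\{\Xi(z)+a^2\Delta+\sum_lN_l^2\Big\}.
$$
Since $\rho/\tau\to0$ and $\Delta=o(n)$, we have $\|h\|=o_P(1)$. Lemma S1(a) and (4) then give
$$
f(z+h)\le f(z)+C\,\Xi(z)+o_P(\Delta).
$$

Start from the optimal weights for $f(z+h)$. Make three changes, all on observations with $G_i=0$.

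1. Set the labelled weights to $\tau$.
2. Add $w$ to the weight of one observation with $Y=\operatorname{sign}(y)H$. Here $w=0$ if $|y|\le1/H$, and $w=n|y|/H$ otherwise.
3. Add $c_+$ to each of the $n_+$ weights with $Y=1$, and $c_-$ to each of the $n_-$ weights with $Y=-1$, where
$$
n_+c_++n_-c_-=(u_0-\tau)N-w,\qquad n_+c_+-n_-c_-=ny-\operatorname{sign}(y)wH-u_0n\bar Y .
$$

Since $|y|\le2D$, we have $c_\pm=o_P(1)$. So the new weights are positive and feasible.

The first change raises $-\sum_i\log u_i$ by at most $N\log(2/\tau)$. The second does not raise it. The third raises it by at most
$$
2w+Cn(c_+^2+c_-^2)\le C\{\psi(|y|)+N+n\bar Y^2\}.
$$
All these amounts are $o_P(\Delta)$. Hence, uniformly on $B_{1-\sigma}$,
$$
\ell_\sigma(\mu)\le f(z)+C\,\Xi(z)+o_P(\Delta). \tag{7}
$$
The same construction with $a=1$, $y=0$ and $z=0$ shows that $R(\mu_0)>0$ with probability tending to one.

**Step 4: integration against the prior.** For a fixed vector $w$ with $\|w\|^2\le d/4$, a uniformly random $F$ satisfies
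$$
\mathbb E\exp\|P_Fw\|^2\le\mathbb E\exp(\chi_m^2/4)=2^{m/2}.
$$
This follows from Jensen's inequality, since the length and the direction of a standard normal vector are independent.

Each term of $\Xi(z)$ has the form $\|P_Fw\|^2$, where $w$ is determined by the base sample and $\|w\|^2\le Cn\rho^2/\tau^2=o(d)$. By the Cauchy–Schwarz inequality, the average of $e^{C\Xi(z)}$ over the frame is at most $2^{m/2}$ for each $z$.

Put $\Lambda_\sigma=\int_{B_\sigma}e^{-f(z)}\,d\Pi$. It depends on the base sample but not on the frame. By Markov's inequality, with probability tending to one, for both values of $\sigma$,
$$
\int_{B_\sigma}e^{-f+C\Xi}\,d\Pi\le2^m\Lambda_\sigma .
$$
By Jensen's inequality, this implies $\int_{B_\sigma}e^{-f-C\Xi}\,d\Pi\ge2^{-m}\Lambda_\sigma$. Now (6) and (7) give
$$
\int_{B_\sigma}e^{-\ell_\sigma}\,d\Pi\le\Lambda_\sigma e^{-c\Delta+o_P(\Delta)},\qquad
\int_{B_{1-\sigma}}e^{-\ell_\sigma}\,d\Pi\ge\Lambda_{1-\sigma}e^{-o_P(\Delta)}.
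$$

For one value of $\sigma$, the event $\Lambda_\sigma\le\Lambda_{1-\sigma}$ has probability at least $1/2-o(1)$. For that value, the posterior mass of $B_\sigma$ is at most $e^{-c\Delta/2}\le e^{-m}$ with probability at least $1/2-o(1)$. By Fubini's theorem, the same holds conditionally on some good frame. This proves Theorem 3.1. $\square$

**Proof of Corollary 3.2.** Take $t=\rho$. The definition of $\rho_n^*$ gives
$$
(\rho_n^*)^2\min\{(\rho_n^*)^2,\ \rho_n^*n^{-1/k}\}\le(p/n)^{1+k/2}.
$$
Hence $\rho=\rho_n^*/(\log n)^k$ satisfies (1). In the second case, $(p/n)^{3/2}/H=o(mp/n^2)$, so every $\rho=o(\sqrt{p/n})$ satisfies (1). $\square$

### S2 Proof of Theorem 3.3

In this section, $A\lesssim B$ means that $A\le B(\log n)^{c}$ for a power $c$ depending only on $k$. Statements about the data hold with probability tending to one, uniformly over $\mathcal P_n$.

Put $X_i=x_i-\mu_0$. From now on, $R$ and $\ell$ are computed from the $X_i$. Define
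$$
r=(p/n)^{k/4},\qquad t_i(\lambda)=\lambda^T(X_i-\bar X),\qquad Q(\lambda)=\tfrac n2\lambda^TS\lambda,\qquad y(\lambda)=\bar X-S\lambda .
$$
The weights $1-t_i(\lambda)$ sum to $n$ and have weighted mean $y(\lambda)$.

Let $W$ be a subspace. We write $S_W$ for $P_WSP_W$ regarded as an operator on $W$, and likewise for other matrices. For $\lambda\in W$ and a set $T$ of coordinates, $\lambda_T$ denotes the projection of $\lambda$ onto $\{w\in W:w_j=0\text{ for }j\in T\}$. In particular, $\lambda_\emptyset=\lambda$.

The plan is to set aside a small subspace $V$ in which the data may be degenerate, and to compare the posterior with a Gaussian measure on its complement.

**Lemma S2** *Let $1/n\le\eta\le1/\log n$. Put $M=(1+nr^2)(\log n)^{c_1}$ and $\Delta=M/\eta$, where $c_1$ is a large constant depending on $k$. With probability tending to one, there is a subspace $V$, with $W=V^\perp$, that has the following properties.*

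*(a) $\dim V\le M/\log n$, $S_W\succeq cI$ and $\|SP_W\|\le C$.*

*(b) Let $\nu$ be the Gaussian law on $W$ with density proportional to $\exp\{-Q(\lambda)-n\|P_Wy(\lambda)\|^2/(2\eta)\}$. There is a compact set $\mathcal K\subset W$ with $\nu(\mathcal K)\ge e^{-\Delta}$ such that, for all $\lambda\in\mathcal K$ and $|T|\le2s$,*
$$
\max_i|t_i(\lambda_T)|\le\tfrac14,\qquad
\sum_i|t_i(\lambda_T)|^3+n\|\lambda-\lambda_T\|^2+n\|P_Vy(\lambda_T)\|^2\le M,
$$
*and $n\|P_Wy(\lambda)\|^2\lesssim M+\eta p$.*

*If $p\le n^{1-2/k}/(\log n)^{c_k}$ with $c_k$ large, these statements hold with $V=\{0\}$ and $\Delta=M$.*

**Proof.** *Truncation.* Call an observation *large* if $\|X_i\|>\sqrt n/\log^2n$, and *small* otherwise. Let $q$ be the probability of being large. Condition 2 gives $\mathbb E\|X\|^k\le Kp^{k/2}$. Since $2<k\le3$, it follows that
$$
q\lesssim r^2,\qquad \mathbb E\|X\|^21_{\rm large}\lesssim nr^2,\qquad
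\mathbb E\|X\|^j1_{\rm small}\le Kn^{j/2}r^2\quad(j=3,4,6). \tag{8}
$$

Let $\alpha=\mathbb E(X\mid\text{small})$. Condition 1 gives $\|\alpha\|\le C\sqrt q\lesssim r$. Decompose $X_i=\alpha+Z_i+O_i$, where
$$
Z_i=(X_i-\alpha)1_{\rm small},\qquad O_i=(X_i-\alpha)1_{\rm large}.
$$
By Markov's inequality, the number of large observations is $\lesssim nr^2$, and in particular is below $n/2$. Moreover $\|\bar O\|\lesssim r$, because
$$
\mathbb E\Big\|n^{-1}\sum_iX_i1_{\rm large}\Big\|^2\le Uq+n^{-1}\mathbb E\|X\|^21_{\rm large}.
$$

Now condition on the indices and the values of the large observations. The $Z_i$ are then independent and centered. Put
$$
\hat\Gamma=n^{-1}\sum_iZ_iZ_i^T,\qquad \Gamma=\mathbb E\hat\Gamma\preceq CI.
$$

*The subspace.* Let $V$ be spanned by the $O_i$ and by the eigenvectors of $\Gamma$ with eigenvalue below $L/4$. It is deterministic under the conditioning. We have $2\Gamma\succeq\Sigma-N$, where
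$$
N=(1-q)\alpha\alpha^T+\mathbb E\big(XX^T1_{\rm large}\big)
$$
is positive semidefinite with trace $\lesssim nr^2$. On the span of the chosen eigenvectors, $N\succeq(L/2)I$. Hence $\dim V\lesssim nr^2$.

For $\lambda\in W$, we have $t_i(\lambda)=\lambda^T(Z_i-\bar Z)$ and
$$
S\lambda=\hat\Gamma\lambda-(\bar Z+\bar O)\bar Z^T\lambda. \tag{9}
$$
Now $\|\bar Z\|^2\lesssim p/n$, and (T) gives $\|\hat\Gamma-\Gamma\|=o(1)$. Since $\Gamma_W\succeq(L/4)I$, part (a) follows.

*An approximate center.* The law $\nu$ has mean and covariance
$$
\hat\lambda=(S_W+\eta I)^{-1}P_W\bar X,\qquad \Omega=(nS_W+nS_W^2/\eta)^{-1}.
$$
Put $A=(\Gamma_W+\eta I)^{-1}P_W$ and $\lambda_0=A\bar Z$, and note that $\|A\|\le C$. We claim that
$$
\|(S-\Gamma)\lambda_0\|\lesssim r,\qquad \|\hat\lambda-\lambda_0\|\lesssim r. \tag{10}
$$

Let $D_i=Z_iZ_i^T-\mathbb EZ_iZ_i^T$, so that $n^2(\hat\Gamma-\Gamma)\lambda_0=\sum_{i,j}D_iAZ_j$. Off-diagonal terms with different index sets $\{i,j\}$ are orthogonal in $L^2$. By (8), each has second moment at most $C\,\mathbb E\|Z_i\|^4\le Cn^2r^2$.

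A diagonal term has mean $\mathbb E\{Z_i(Z_i^TAZ_i)\}$. Testing against unit vectors shows that this mean has norm at most $C(\mathbb E\|Z_i\|^4)^{1/2}\le Cnr$. The second moment of a diagonal term is at most $C(\mathbb E\|Z_i\|^6+p)\le Cn^3r^2$.

Altogether, $\mathbb E\|(\hat\Gamma-\Gamma)\lambda_0\|^2\le Cr^2$. With (9) and $(p/n)^{3/2}\le r$, this proves the first bound in (10). The second follows from
$$
(S_W+\eta I)(\hat\lambda-\lambda_0)=P_W\{\alpha+\bar O-(S-\Gamma)\lambda_0\}.
$$

*The set $\mathcal K$.* Let $\omega$ be a sufficiently large power of $\log n$. Define $\mathcal K$ as the set of $\lambda\in W$ that satisfy

1. $|\lambda^TZ_i|\le\|Z_i\|n^{-1/2}\log n$ for all $i$;
2. $\|\lambda-\lambda_T\|\le n^{-1/2}\log n$ for all $|T|\le2s$;
3. $\|\lambda\|\le\omega\sqrt{p/n}$;
4. $\|P_Vy(\lambda)\|\le\omega(n^{-1/2}+r)$;
5. $\|P_Wy(\lambda)\|\le\omega(n^{-1/2}+r+\sqrt{\eta p/n})$.

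For $\lambda\in\mathcal K$, constraints 1–3 give
$$
|t_i(\lambda_T)|\le2\|Z_i\|n^{-1/2}\log n+\omega\sqrt{p/n}\,\|\bar Z\|=o(1).
$$
By (8) and Markov's inequality, $\sum_i|t_i(\lambda_T)|^3\lesssim nr^2$. The other bounds in (b) follow from constraints 2, 4 and 5 and from $\|SP_W\|\le C$.

It remains to bound $\nu(\mathcal K)$. We first check that $\lambda_0$ satisfies all five constraints with their right sides divided by three.

For constraint 1, condition also on $Z_i$, and apply Bernstein's inequality to $n^{-1}\sum_{j\ne i}Z_j^TAZ_i$. Its variance is at most $C\|Z_i\|^2/n$. Its terms, and also the omitted term $Z_i^TAZ_i/n$, are at most $C\|Z_i\|/(\sqrt n\log^2n)$ in absolute value. The failure probability is at most $2e^{-c\log^2n}$.

For constraint 2, note that $\lambda-\lambda_T$ is the projection of $\lambda$ onto a deterministic space of dimension at most $2s$. The same Bernstein bound applies to an orthonormal basis of that space, and there are only polynomially many $T$. Constraint 3 follows from $\|\bar Z\|^2\lesssim p/n$.

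For constraints 4 and 5, write
$$
y(\lambda_0)=\alpha+\bar O+(I-\Gamma A)\bar Z-(S-\Gamma)\lambda_0 .
$$
The $V$-component of $(I-\Gamma A)\bar Z$ has second moment at most $C\dim V/n$, and its $W$-component is $\eta\lambda_0$. The other terms have norm $\lesssim r$.

Each constraint bounds the norm of an affine function of $\lambda$. Let $\mathcal C$ be the symmetric set on which the linear parts of these functions are at most one third of the corresponding bounds. Then $\lambda_0+\mathcal C\subset\mathcal K$.

We have $\Omega\preceq CI/n$ and $S_W\Omega S_W\preceq\eta I/n$. So Gaussian tail bounds and Markov's inequality show that $\mathcal N(0,\Omega)$ gives $\mathcal C$ mass at least $1/2$. By the symmetry of $\mathcal C$ and Jensen's inequality,
$$
\nu(\mathcal K)\ge\tfrac12\exp\{-\tfrac12(\lambda_0-\hat\lambda)^T\Omega^{-1}(\lambda_0-\hat\lambda)\}\ge e^{-M/\eta}.
$$
The last step uses (10) and $\Omega^{-1}\preceq CnI/\eta$.

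Finally, suppose that $p\le n^{1-2/k}/(\log n)^{c_k}$. Then $nr^2$ is smaller than a large negative power of $\log n$. Hence $\dim V<1$, and (10) gives $\|\hat\lambda-\lambda_0\|\le n^{-1/2}$. So $\hat\lambda-\lambda_0\in\mathcal C$ and $\hat\lambda+\mathcal C\subset\mathcal K$, which gives $\nu(\mathcal K)\ge1/2$. $\square$

**Lemma S3** *Let $\eta$ and $\Delta$ be as in Lemma S2, and let $1\le\gamma\le n^{1-1/k}/\log n$. Under the prior $\Pi_{\eta,\gamma}$,*
$$
\int\|\mu-\mu_0\|\,\Pi(d\mu\mid X)\lesssim\sqrt{\eta p/n}+\Delta/\gamma+\gamma/n .
$$

**Proof.** Let $\mathcal A$ be the support of $\mu_0$. In addition to Lemma S2, we may assume that $S$ is non-singular, that $\sum_i\|X_i\|^2\le n^2$, and that
$$
S_{jj}\le\log n,\qquad \max_i|X_{ij}|\le n^{1/k}\sqrt{\log n}\qquad(j\in\mathcal A).
$$

Write $\delta=\theta-\mu_0$ and $\phi(\xi)=\exp\{-n\|\xi\|^2/(2\eta)\}$, and let $\pi$ be the prior of $\theta$. The posterior of $(\theta,\xi)$ is proportional to
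$$
R(\delta+\xi)\,\phi(\xi)\,\pi(d\theta)\,d\xi.
$$
Decompose $\xi=\xi_V+\xi_W$, and parametrize $\xi_W=P_Wy(\lambda)$ by $\lambda\in W$. Then
$$
e^{-Q(\lambda)}\phi(\xi_W)\,d\xi_W=\mathcal Z\,\nu(d\lambda)
$$
for a constant $\mathcal Z$.

Let $\mathcal E=\{w\in V:w^TS^{-1}w\le1\}$. Write $|\mathcal E|$ for its volume in $V$, with $|\mathcal E|=1$ if $V=\{0\}$. This volume can be arbitrarily small, but it will cancel. We use the elementary bound
$$
(X_i-\bar X)^TS^{-1}(X_i-\bar X)\le n. \tag{11}
$$

*The denominator.* The event $\|\delta\|\le n^{-4}$ has prior probability at least $n^{-C}e^{-\gamma\|\mu_0\|_1}$. On this event, $\phi(y-\delta)\ge\phi(y)/2$ for all $y$ in the convex hull of the data, since such $y$ have norm at most $n$. So it suffices to bound $\int R(y)\phi(y)\,dy$ from below.

Take $y=y(\lambda)+w$ with $\lambda\in\mathcal K$ and $w\in n^{-2}\mathcal E$. The weights $1-t_i(\lambda-S^{-1}w)$ are feasible for $y$, and (11) gives $|t_i(S^{-1}w)|\le n^{-3/2}$. Taylor expansion yields
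$$
\ell(y)\le Q(\lambda)+M+1.
$$
Since $\|S\|\le n$, we have $\|w\|\le n^{-3/2}$, so $n\|P_Vy\|^2\le2M+1$. Thus $\phi(P_Vy)\ge e^{-C\Delta}$. This also holds with $\Delta=M$ when $V=\{0\}$. Integrating over $\lambda$ and $w$, and using $\dim V\le M/\log n$, we obtain
$$
\iint R(\delta+\xi)\phi(\xi)\,\pi(d\theta)\,d\xi\ge\mathcal Z\,|\mathcal E|\,e^{-\gamma\|\mu_0\|_1-C\Delta}. \tag{12}
$$

*A pointwise bound on the likelihood.* Let $\beta$ satisfy $\max_i|t_i(\beta)|\le1/2$. Apply $\log v\le v-1$ to $v=u_i\{1+t_i(\beta)\}$ and sum over $i$. This gives, for every $y$,
$$
\ell(y)\ge n\beta^T(\bar X-y)-Q(\beta)-\sum_i|t_i(\beta)|^3. \tag{13}
$$

Fix $(\theta,\xi)$ and the corresponding $\lambda$. Let $\lambda^\circ$ be a point of $\mathcal K$ nearest to $\lambda$ in the norm defined by $\Omega^{-1}$, and let $d(\lambda)$ be the distance. Let $T$ be the union of $\mathcal A$ and the support of $\theta$, and put $\lambda'=(\lambda^\circ)_T$. Define a vector $a$ by
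$$
a_j=-(2\gamma/n)\operatorname{sign}(\delta_j)\quad(j\in\mathcal A),\qquad a_j=0\quad(j\notin\mathcal A).
$$
Then $\max_i|t_i(a)|=o(1)$ and $Q(a)\le C\gamma^2(\log n)/n$.

Apply (13) with $\beta=\lambda'+a$ and $y=\delta+\xi$. Since $\lambda'\in W$ and $\lambda'\perp\delta$, the first two terms on its right side equal
$$
Q(\lambda)-Q(\lambda-\lambda')+2\gamma\|\delta_{\mathcal A}\|_1-Q(a)
+na^T\{P_Vy(\lambda')-\xi_V+S_W(\lambda-\lambda')\}.
$$
The last term here is at most
$$
C\gamma^2/n+M+n\|\xi_V\|^2/4+Q(\lambda-\lambda')
$$
in absolute value. The cubic term in (13) is at most $4M+2Q(a)$. Finally, $nS_W\preceq C\eta\,\Omega^{-1}$ and $\eta\to0$, so
$$
2Q(\lambda-\lambda')\le4Q(\lambda-\lambda^\circ)+4Q(\lambda^\circ-\lambda')\le d(\lambda)^2/8+CM.
$$
With $\Delta'=\Delta+\gamma^2(\log n)/n$, we conclude that
$$
\ell(\delta+\xi)\ge Q(\lambda)+2\gamma\|\delta_{\mathcal A}\|_1-d(\lambda)^2/8-n\|\xi_V\|^2/4-C\Delta'. \tag{14}
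$$

*Integration.* As in Castillo et al. (2015), we use the inequality
$$
\|\theta\|_1\ge\|\mu_0\|_1+\|\delta\|_1-2\|\delta_{\mathcal A}\|_1.
$$
Put
$$
\Psi=\gamma\|\delta\|_1/2+n\|\xi_V\|^2/4+d(\lambda)^2/8.
$$
By (14) and $\eta\le1$,
$$
e^{\Psi}R(\delta+\xi)\,\phi(\xi_V)\,e^{-\gamma\|\theta\|_1}
\le\exp\{C\Delta'-\gamma\|\mu_0\|_1-\gamma\|\delta\|_1/2-Q(\lambda)+d(\lambda)^2/4\}.
$$

We integrate in three stages.

- Given $\delta$ and $\xi_W$, bound (11) shows that $R(\delta+\xi)>0$ only for $\xi_V$ in a translate of $2\sqrt n\,\mathcal E$. This set has volume at most $e^M|\mathcal E|$.
- The integral over $\theta$ contributes at most $2^s$.
- By (M), the integral over $\xi_W$ contributes $\mathcal Z\int e^{d(\lambda)^2/4}\,d\nu\le\mathcal Ze^\Delta$.

Dividing by (12) shows that the posterior mean of $e^\Psi$ is at most $e^{C\Delta'}$. By Jensen's inequality, the posterior mean of $\Psi$ is at most $C\Delta'$.

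Since $S_W\Omega S_W\preceq\eta I/n$, we have $\|\xi_W\|\le\|P_Wy(\lambda^\circ)\|+d(\lambda)/\sqrt n$. The posterior mean of $\|\mu-\mu_0\|=\|\delta+\xi\|$ is therefore
$$
\lesssim\Delta'/\gamma+\sqrt{\Delta'/n}+\sqrt{\eta p/n}.
$$
The inequality $\sqrt{\Delta'/n}\le\Delta'/\gamma+\gamma/n$ completes the proof. $\square$

**Choice of the prior.** There are three cases.

*Case 1: $p\le n^{1-2/k}/(\log n)^{c_k}$.* Take $\eta=1/n$ and $\gamma=\sqrt n$. Then $\Delta\lesssim1$, and Lemma S3 gives the rate $n^{-1/2}$.

*Case 2: $p\ge n^{1-2/k}$ and $\rho=\rho_n^*<\sqrt{p/n}$.* Here $nr^2\ge1$ and $n\rho^3\min(\rho,n^{-1/k})=pr^2$. Take
$$
\eta=\frac{n\rho^2}{p\log n},\qquad \gamma=\frac{n\min(\rho,n^{-1/k})}{\log n}.
$$
These values are admissible because $\rho^2\ge r\sqrt{p/n}\ge\sqrt p/n$. All three terms in Lemma S3 are $\lesssim\rho$.

*Case 3: $p\ge n^{1-2/k}$ and $\rho_n^*=\sqrt{p/n}$.* Take the flat prior, and let $\mathbb E_\Pi$ denote posterior expectation. Since $R$ is log-concave and $R(\bar X)=1$, we have $R\{(y+\bar X)/2\}\ge R(y)^{1/2}$. Hence $\int R^{1/2}\le2^p\int R$, and Jensen's inequality gives $\mathbb E_\Pi\ell\le2p$.

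Let $u_i(y)$ be the optimal weights, and suppose that $u_i(y)\ge2t$. Subtract $t$ from this weight and rescale all weights to sum to $n$. The result is feasible for $y'=(ny-tX_i)/(n-t)$, so
$$
R(y')\ge\tfrac12(1-t/n)^{-n}R(y).
$$
Changing variables from $y$ to $y'$ gives $\Pi(u_i\ge2t\mid X)\le2e^{-t}$. Thus $u^*=\max_iu_i$ satisfies $\mathbb E_\Pi u^*\le C\log n$.

The inequality $(u-1)^2\le2\max(u,1)(u-1-\log u)$ gives $\sum_i(u_i-1)^2\le2u^*\ell$. Put $g_i=\max(1,\|X_i\|/\sqrt n)$. By (T), we have $\|n^{-1}\sum_iX_iX_i^T/g_i^2\|\le C\log n$. Since $y-\bar X=n^{-1}\sum_i(u_i-1)X_i$, the Cauchy–Schwarz inequality gives
$$
\|y-\bar X\|^2\le\frac{C\log n}{n}\sum_ig_i^2(u_i-1)^2
\le\frac{C\log n}{n}\Big\{2u^*\ell+(u^*)^2n^{-1}\sum_i\|X_i\|^2\Big\}.
$$
We have $n^{-1}\sum_i\|X_i\|^2\lesssim p$ and $\|\bar X\|\lesssim\sqrt{p/n}$. Taking square roots and posterior expectations gives $\mathbb E_\Pi\|y\|\lesssim\sqrt{p/n}$. This proves Theorem 3.3. $\square$

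### S3 Proof of Theorem 3.4

Let $b_1,\dots,b_p$ be the real Fourier basis of $\mathbb R^p$. Choose integers $q\to\infty$ so slowly that $q\le\log n$ and $q^{k-1}n^{k/2-1}p^{-k/2}\to0$. Put $N=1.1\log q$. The design takes the following values, where each probability applies to each sign and each $j$.

- For $j>q$: $x=\pm\sqrt p\,b_j$ with probability $1/(4p)$.
- For $j\le q$: $x=\pm q\sqrt n\,b_j$ with probability $1/(4q^2n)$.
- For $j\le q$: $x=\pm b_j$ with probability $N/(2n)$.
- Otherwise $x=0$.

The covariance eigenvalues are $1/2$ and $1/2+N/n$. Each coordinate has $k$th absolute moment at most $2^{k/2}(1+q^{k-1}n^{k/2-1}p^{-k/2})$.

With probability tending to one, no value $\pm q\sqrt n\,b_j$ occurs, and every direction $b_j$ contains at least two observations. For the directions $j\le q$, this uses $q(1+N)e^{-N}\to0$.

On this event, the observations in direction $j$ have the form $x_i=c_ib_j$ with a common value of $|c_i|$. The estimating equations then separate across directions. They say that $b_j^T(\beta-\beta_0)$ is an average, with positive weights, of the numbers $\epsilon_i/c_i$ in direction $j$. These numbers are almost surely distinct, so $\{R>0\}$ is a non-empty open box.

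For $j\le q$, let $A_j$ be the event that no observation with $x_i=\pm b_j$ has $\epsilon_i/c_i\le1$. With $\Phi$ the standard normal distribution function,
$$
\Pr(A_j)=\{1-\Phi(1)N/n\}^n\sim q^{-1.1\Phi(1)},\qquad 1.1\,\Phi(1)<1.
$$
The events $A_j$ are pairwise negatively correlated, and their probabilities have a divergent sum. By Chebyshev's inequality, at least one occurs with probability tending to one. For that $j$, every point of the box satisfies $b_j^T(\beta-\beta_0)>1$. $\square$
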